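\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[noend]{algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ber}{\mathrm{Ber}}
\allowdisplaybreaks

\begin{document}

\title{Decentralized Task Offloading with Hidden Demands: The Minimax Regret and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning-based offloading schemes usually assume that all tasks need the same amount of resource, or that their demands are declared. We study $N$ users and $K$ servers when the rewards, the capacities and the demands for each of $d$ resources are all \emph{hidden}. A server finds out only whether the batch it has just run overloaded it. We show that, for fixed $d$, the minimax regret against the \emph{exact} optimal assignment is
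\[
\Theta\Bigl(\frac{NT}{\ln T}\,\ln\Bigl(1+K\sqrt{\tfrac{\ln T}{N}}\Bigr)\Bigr)
\]
whenever the horizon $T$ exceeds a fixed polynomial in $N$ and $K\ln T\le N^{1-\delta}$ for a constant $\delta>0$. When $K^2\ln T\le N$ this is a \emph{square-root law}: each server loses $\Theta(\sqrt{N/\ln T})$ tasks per slot, with no assumption on the sizes of the demands. The upper bound is attained by sample-and-bid offloading (SABO), a decentralized polynomial-time scheme in which users never communicate with each other. The lower bound holds even for a centralized controller that knows the rewards and has unlimited computation. Our main tool is a new property of independent rounding: with probability $N^{-O(D)}$ it satisfies any $D$ given linear equations, up to a change in $D$ coordinates.
\end{abstract}

\section{Introduction}
In mobile edge computing (MEC), many users share a few servers of limited capacity. They have to choose servers on their own, and they learn the quality of a choice only by trying it. Wang, Ye and Lui~\cite{wang2022decentralized} cast this as a multi-user multi-armed bandit (MAB) problem. For tasks with equal resource requirements they obtain logarithmic regret. For heterogeneous requirements the offline problem is a generalized assignment problem (GAP). Their algorithm H-DEBO then takes all demands and capacities as input, and its regret is measured against \emph{half} of the optimal reward.

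Demands and capacities are, however, part of the uncertainty. The memory and CPU that a task uses depend on the machine that runs it, and the usable capacity of that machine may never have been measured. The event that is easy to observe is an overload. Later work learns unknown capacities from feedback, but keeps all demands equal, so that one integer per server has to be found~\cite{wang2022shareable}. In optimization, Messana \emph{et al.}~\cite{messana2024solving} study GAP with unknown knapsack constraints and feasibility tests. They give active-learning methods, evaluated empirically, and prove that a deterministic $(1-\varepsilon)$-approximation can need $\Omega(N^{1/\varepsilon})$ tests. These works leave the following question unanswered: \emph{how much reward must be lost when nobody knows which tasks fit together, and can decentralized users avoid losing more?} There are three obstacles.

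First, the constraints cannot be learned exactly within any realistic horizon. Demands may also differ by many orders of magnitude, so a batch can be dominated by a few large tasks or by many tiny ones. Second, with several resources an overload does not reveal which one ran out. Third, even if users had ideal offloading probabilities, independent choices would make the loads fluctuate. The resulting loss can exceed the rate that we aim for.

We overcome these obstacles without estimating a single demand. Each server remembers the batches that have fitted, and users bid to be part of the one that it selects. The contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We design SABO, which loses $O(\rho)$ per slot against the exact optimum for any fixed number of resources, where
\[
\rho=\tfrac{N}{\ln T}\ln\bigl(1+K\sqrt{\ln T/N}\bigr)\le K\sqrt{N/\ln T}
\]
(Theorem~\ref{Thm:upper}). If $K=O(\sqrt N)$ and the optimal reward per slot is $\Omega(N)$, SABO earns a $1-o(1)$ fraction of the optimum over a polynomial horizon.
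\item We prove a lower bound of the same order for centralized policies (Theorem~\ref{Thm:lower}). This determines the minimax regret jointly in $N$, $K$ and $T$. It also shows that decentralization and polynomial computation together cost only a constant factor. The horizon needed for the square-root law is $N^{\Theta(d)}$ (Theorems~\ref{Thm:upper} and~\ref{Thm:horizon}).
\item We prove a lower bound on the probability that a random batch both fits and is nearly as valuable as a given fractional one (Lemmas~\ref{Lem:round} and~\ref{Lem:sample}). It is uniform over all real demands and needs no variance or small-task condition.
\end{itemize}

\section{System Model}\label{Sec:model}
There are users $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, servers $\mathcal K=\{1,\dots,K\}$, and $d\ge1$ resource types. Every participant knows $N$, $K$, $d$, the horizon $T$, its own index and the current slot.

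\subsection{Server Computing Capacity}
Server $j$ has capacity $C_j\in\mathbb R_{\ge0}^d$, and a task of user $i$ needs $c_{ij}\in\mathbb R_{\ge0}^d$ there. These vectors are fixed, arbitrary and known to nobody. Let
\[
P_j=\Bigl\{x\in[0,1]^N:\ \sum_i x_ic_{ij}\le C_j\Bigr\}.
\]
This set is convex and closed under decreasing coordinates. We identify a set of users with its indicator vector, and say that $S$ \emph{fits} server $j$ if $S\in P_j$.

\subsection{User Task Offloading}
In each slot a user stays idle or sends one task to one server. It may attach a real number, called a bid. Each server runs a subset of the tasks that it received. If the subset fits, all its tasks are completed, and otherwise all are lost. The server sees which case occurred. A user sees whether its own task was completed, and if so it receives a reward in $[0,1]$. Rewards are i.i.d.\ over time with unknown means $\mu_{ij}$. If $\{i\}$ does not fit server $j$ we set $\mu_{ij}=0$, which changes nothing.

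Bids and admission decisions are the means of interaction used in~\cite{wang2022decentralized}. A policy is \emph{decentralized} if it uses no other communication.

\subsection{Problem Formulation}
For $v\in[0,1]^{N\times K}$ define
\begin{equation}\label{Eq:LP}
\begin{aligned}
\LP(v)=\max~&v\cdot x\\
\mathrm{s.t.}~&x_j\in P_j\ \ \forall j,\qquad \sum_jx_{ij}\le1\ \ \forall i,
\end{aligned}
\end{equation}
where $x_j$ denotes column $j$ of a matrix $x$. Let $\OPT$ be the largest value of $\mu\cdot x$ over the \emph{integral} feasible points. The regret is
\[
\mathcal R(T)=T\cdot\OPT-\E[\text{total reward in $T$ slots}].
\]
The tasks completed in one slot form an integral feasible point, so no slot has negative expected regret. Throughout the paper,
\begin{equation}\label{Eq:rho}
L=\ln T,\qquad u=K\sqrt{L/N},\qquad \rho=\frac NL\ln(1+u).
\end{equation}

\subsection{Model Discussion}
The heterogeneous model of~\cite{wang2022decentralized} has $d=1$ and $c_{ij}=c_i$, with demands and capacities given. When they are given, a vertex of~\eqref{Eq:LP} has at most $dK$ fractional users, so an additive loss of $dK$ is achievable offline in polynomial time (compare~\cite{shmoys1993}). Our results show what this loss becomes when they are hidden.

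\section{Decentralized Task Offloading Scheme}\label{Sec:scheme}

\subsection{Phase Based Time Division}
SABO has three phases.
\begin{itemize}[leftmargin=*]
\item \textbf{Estimation phase}: users offload one at a time to estimate their mean rewards.
\item \textbf{Matching phase}: users repeatedly compute a near-optimal point of~\eqref{Eq:LP} with a subroutine SBid. After each call, most of them commit to one server. The others stay flexible, so that the next call can absorb the fluctuations caused by these commitments.
\item \textbf{Exploitation phase}: a fixed feasible assignment is played.
\end{itemize}
Given $\delta\in(0,1)$, the parameters are
\begin{equation}\label{Eq:param}
\begin{gathered}
s=\frac{u+u^2}{K},\qquad A=3(d+5),\qquad \eta=\frac{8A}{L},\\
T_1=\lceil\sqrt T\rceil,\quad M=N^8,\quad \gamma=N^{-\delta/4},\quad n_c=\lceil4/\delta\rceil .
\end{gathered}
\end{equation}

\subsection{Sample-and-Bid Offloading}
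\subsubsection{Algorithm Design}
Algorithm~\ref{Alg:SABO} gives the whole scheme. User $i$ stores only row $i$ of each matrix.

\begin{algorithm}[t]
\caption{SABO: Sample-and-Bid Offloading}\label{Alg:SABO}
\begin{algorithmic}[1]
\STATE For each pair $(i,j)$ in turn, user $i$ alone offloads to server $j$ for $N^2$ slots and sets $v_{ij}$ to its average reward;
\FOR{$n_c$ rounds}
\STATE $x=\mathrm{SBid}(v)$;
\STATE Each user $i$ independently \emph{commits} with probability $1-\gamma$: it draws server $j$ with probability $x_{ij}$ (no server with the remaining probability) and sets its values at all other servers to $0$;\label{Line:commit}
\ENDFOR
\STATE Each user that never committed sets all its values to $0$;\label{Line:zero}
\STATE Run $\mathrm{SBid}(v)$, and keep the libraries $\mathcal L_j$;
\STATE For each server $j$ in turn, all users send it a task with bid $v_{ij}$, and it runs a set $B_j\in\mathcal L_j$ of largest total bid;
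\STATE In all remaining slots, user $i$ offloads to server $j$ if $i\in B_j$ and $v_{ij}>0$, and servers run all tasks received;
\end{algorithmic}
\end{algorithm}

\subsubsection{Sampling and Bidding in SBid}
In Algorithm~\ref{Alg:SBid}, user $i$ joins the trial batches of server $j$ with probability $p_{ij}\in[1/N,1-1/N]$. Write $y^+=\max\{y,0\}$ and
\[
\begin{gathered}
e_i=\Bigl(\sum_jp_{ij}-1\Bigr)^+,\qquad \pi_i=\min\{2,Ne_i\},\\
\alpha_{ij}=\ln\Bigl(1+\frac{s}{p_{ij}}\Bigr),\qquad \bar\alpha_{ij}=\ln\Bigl(1+\frac{s}{1-p_{ij}}\Bigr).
\end{gathered}
\]
The bid of user $i$ at server $j$ is
\begin{equation}\label{Eq:bid}
w_{ij}=v_{ij}-\pi_i+\eta(\alpha_{ij}-\bar\alpha_{ij}).
\end{equation}
The term $\pi_i$ discourages a user from being selected by more than one server on average. The last term is an exploration bonus. It is shaped to cancel the information cost of sampling a batch that leans toward the unknown optimum.

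\begin{algorithm}[t]
\caption{SBid: Sample and Bid}\label{Alg:SBid}
\begin{algorithmic}[1]
\REQUIRE $v\in[0,1]^{N\times K}$
\STATE Set $p_{ij}=1/N$ and $\mathcal L_j=\{\emptyset\}$ for all $i,j$;
\FOR{iteration $n=1$ to $M$}
\STATE Each user computes $w_{ij}$ by Eq.~\eqref{Eq:bid} and records $x^{(n)}_{ij}=(p_{ij}-1/N)/(1+e_i)$;
\FOR{server $j\in\mathcal K$}
\STATE In each of $T_1$ slots, every user $i$ independently offloads to $j$ with probability $p_{ij}$. The server runs the whole batch, and adds it to $\mathcal L_j$ if it fits;
\STATE In one more slot, all users send $j$ a task with bid $w_{ij}$. It runs a set $B_j\in\mathcal L_j$ of largest total bid, so each user learns whether it is in $B_j$;
\ENDFOR
\STATE Each user sets $b_{ij}=1-1/N$ if $i\in B_j$ and $b_{ij}=1/N$ otherwise, and updates $p_{ij}\leftarrow p_{ij}+N^{-5}(b_{ij}-p_{ij})$;
\ENDFOR
\STATE \textbf{return} $x=\frac1M\sum_nx^{(n)}$;
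\end{algorithmic}
\end{algorithm}

A library has at most $MT_1+1$ sets and is scanned once per $T_1$ trials. Hence SABO uses $\mathrm{poly}(N)$ arithmetic operations per slot, amortized.

\subsection{Performance Analysis of SABO}
\subsubsection{Main Regret Result}
\begin{thm}\label{Thm:upper}
Let $\delta\in(0,1)$, $T\ge N^{500d}$ and $K\ln T\le N^{1-\delta}$. For all demands, capacities and reward distributions, SABO satisfies
\[
\mathcal R(T)=O\Bigl(\frac{d}{\delta^2}\,\rho\,T\Bigr)\le O\Bigl(\frac{d}{\delta^2}\,KT\sqrt{\frac N{\ln T}}\Bigr),
\]
where the hidden constant is absolute.
\end{thm}
The proof is in Appendix~\ref{App:upper}. It rests on the four lemmas below.

\subsubsection{Probability of a Good Batch}
For $z\in[0,1]^N$, let $\Ber(z)$ be the law of independent bits with means $z_i$. A linear function of such bits typically misses its mean by about $\sqrt N$ summands. The first lemma shows that it misses by a bounded number of summands with polynomial probability, for several functions at once.

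\begin{lem}\label{Lem:round}
Let $V\in\mathbb R^{D\times N}$ with $D\ge1$, and let $z\in\{0,\frac1N,\dots,1\}^N$. Call $S\in\{0,1\}^N$ \emph{balanced} if some $x\in[0,1]^N$ with $Vx=Vz$ agrees with $S$ in all but at most $D$ coordinates. Then $S\sim\Ber(z)$ is balanced with probability at least $N^{-10D}$.
\end{lem}

Users cannot sample from the point $z$ that they would like to reach, because it depends on the hidden demands. The next lemma prices this ignorance. Let $\kl(a\|p)$ be the binary relative entropy in nats, and let $\KL(z\|p)=\sum_i\kl(z_i\|p_i)$.

\begin{lem}\label{Lem:sample}
Let $N\ge4$, $p\in[1/N,1-1/N]^N$ and $w\in[-W,W]^N$. Let $z\in[0,1]^N$ satisfy $(z-1/N)^+\in P_j$, with the operations taken coordinatewise. For $S\sim\Ber(p)$,
\[
\Pr\bigl(S\in P_j,\ w\cdot S\ge w\cdot z-(d+4)W\bigr)\ge\frac{e^{-\KL(z\|p)}}{N^{17(d+2)}}.
\]
\end{lem}
Both lemmas are proved in Appendix~\ref{App:sample}. Thus $\sqrt T$ trials compete, up to $O(d)$ tasks, with any given fractional batch within divergence $L/8$ of the sampling distribution.

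\subsubsection{Fractional Matching Error}
SBid turns this local guarantee into a global one.
\begin{lem}\label{Lem:solver}
Assume the hypotheses of Theorem~\ref{Thm:upper}. For every input $v$, the output $x$ of SBid is feasible for~\eqref{Eq:LP}, and each $x_j$ is coordinatewise at most a convex combination of sets in $\mathcal L_j$. Moreover,
\[
\E[v\cdot x]\ge\LP(v)-54A\rho .
\]
\end{lem}
The proof is in Appendix~\ref{App:solver}.

\subsubsection{Commitment Error}
The last lemma shows that a small fraction of flexible users can repair the random choices of the rest.
\begin{lem}\label{Lem:commit}
Let $x$ be feasible for~\eqref{Eq:LP}, and let $v'$ be obtained from $v$ by Line~\ref{Line:commit} of Algorithm~\ref{Alg:SABO}. Then
\[
\E[\LP(v')]\ge v\cdot x-1-\frac{3dK\ln N}{\gamma}.
\]
\end{lem}
The proof is in Appendix~\ref{App:commit}.

\section{Limits of Offloading with Hidden Demands}\label{Sec:lower}

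\subsection{Matching Regret Lower Bound}
We allow a much stronger learner: a randomized central controller that knows the rewards and may make $T^2$ adaptive feasibility tests in total, counting the batches that it runs. This also covers servers that admit tasks one at a time and drop only those that do not fit.

\begin{thm}\label{Thm:lower}
Let $T\ge N$ and $K\ln T\le2^{-18}N$. For every such controller there is an instance with $d=1$ and all rewards equal to $1$ on which
\[
\mathcal R(T)\ge\rho T/1536 .
\]
There is also such an instance with server-independent demands $c_{ij}=c_i$ on which $\mathcal R(T)\ge T\sqrt{NK/\ln T}/3072$.
\end{thm}
The proof is in Appendix~\ref{App:lower}. Unused resources can be added to an instance, so the two theorems give the main result of the paper.

\begin{cor}\label{Cor:minimax}
Fix $d$ and $\delta$. Let $N$ be sufficiently large, $T\ge N^{500d}$ and $K\ln T\le N^{1-\delta}$. The minimax regret is $\Theta(\rho T)$, both over centralized policies and over decentralized polynomial-time policies. In particular it is
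\[
\Theta\bigl(KT\sqrt{N/\ln T}\bigr)\qquad\text{if }K^2\ln T\le N .
\]
For fixed $K$, the same order holds when the demands are known to be server-independent.
\end{cor}

\noindent\textbf{Remark}: Theorem~\ref{Thm:lower} remains valid up to $T=\exp(2^{-18}N/K)$. So when $K\ln N=o(N)$, any regret bound of the form $a(N,K)\log T$ for hidden demands must have $a(N,K)=e^{\Omega(N/K)}$. Also, taking $\delta=1/\ln N$ in Theorem~\ref{Thm:upper} shows that, for $T\ge N^{500d}$ and fixed $d$, the lower bound is tight within $O(\ln^2N)$ over its whole range.

\subsection{Necessary Horizon}
The exponent $500d$ has not been optimized, but it has to grow linearly with the number of resources.
\begin{thm}\label{Thm:horizon}
Let $K=1$, $d\le N$ and $2T\le N^{d/4}$. For every centralized policy in the model of Section~\ref{Sec:model} there is an instance with $\mathcal R(T)\ge T(N^{3/4}-d-1)/2$.
\end{thm}
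The proof is in Appendix~\ref{App:horizon}.

\section{Extension of Decentralized Offloading}
In this section $d$ and $\delta$ are fixed.

\subsection{Unknown Horizon}
Restart SABO on epochs of lengths $2^n$, $n=0,1,\dots$, staying idle while $2^n<N^{500d}$. Suppose that $T\ge N^{501d}$ and $K\ln T\le N^{1-\delta}$. The idle epochs cost at most $2N^{500d+1}\le2T$. Every other epoch that starts has $2^n\le T$, so its value of $\rho$ is at most $\rho\log_2(T)/n$. Since $\sum_{1\le n\le\log_2T}2^n/n=O(T/\log_2T)$ and $\rho\ge1/2$ by Eq.~\eqref{Eq:P1} below, the regret is still $O(\rho T)$.

\subsection{Fair Reward Distribution}
For the proportional fairness objective of~\cite{wang2022decentralized} with a constant $\beta>0$, apply $f(y)=\ln(1+\beta y)/\ln(1+\beta)$ to the estimates after the first phase. The map $f$ is Lipschitz on $[0,1]$, and the matching phase accepts any values in $[0,1]$. The proof of Theorem~\ref{Thm:upper} therefore yields an assignment whose sum of $f(\mu_{ij})$ is within $O(\rho)$ of the best possible, in expectation.

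\subsection{Assignment with Membership Oracles}
Suppose that values in $[0,1]$ are known, and that each server can be accessed only by feasibility tests, as in~\cite{messana2024solving}. Let the test budget $T$ satisfy the conditions of Corollary~\ref{Cor:minimax}. The matching phase makes $O(N^9\sqrt T)\le T$ tests and returns a feasible assignment with expected additive error $O(\rho)$. Conversely, count the $K$ output sets of any algorithm as further tests. The proof of Theorem~\ref{Thm:lower} then gives expected error $\Omega(\rho)$. For a single hidden $d$-dimensional knapsack, the optimal additive error with polynomially many tests is thus $\Theta(\sqrt{N/\ln N})$.

\section{Related Work}
\textbf{Decentralized multi-user MAB}. Collision models with heterogeneous rewards are treated in~\cite{bistritz2018,shi2021}. The closest work is~\cite{wang2022decentralized}, from which we take the offloading problem and the bidding interface. Its heterogeneous algorithm has a logarithmic bound against half of the optimum, for given demands and capacities. Wang, Xie and Lui~\cite{wang2022shareable} obtain logarithmic regret with unknown capacities when every player occupies one unit. Theorem~\ref{Thm:lower} shows that guarantees of this kind, with polynomial constants, do not survive small hidden differences between demands.

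\textbf{Unknown knapsack constraints}. Exponential oracle lower bounds for the knapsack problem go back to~\cite{hausmann1981}. The multiplicative lower bound of~\cite{messana2024solving} is consistent with our additive guarantee, which gives a good ratio once the optimum is much larger than $\rho$. Halfspaces with integer weights at most $t$ can be learned exactly with $N^{O(t)}$ membership queries~\cite{abasi2016}. Functions of a few halfspaces can be learned under the uniform distribution~\cite{gopalan2010}. Neither result solves our problem, since our demands are arbitrary reals and the valuable batches may have exponentially small measure. For explicit GAP, ratios of $1-1/e$ and slightly above are known~\cite{fleischer2006,feige2006}.

\textbf{Techniques}. The halving of fractional blocks in Lemma~\ref{Lem:round} comes from algorithms for necklace splitting~\cite{alon2021}. We combine it with random cyclic shifts and count its possible outcomes to obtain a probability bound. SBid is a Frank--Wolfe iteration~\cite{frank1956}, and moving a product distribution toward its best samples resembles the cross-entropy method~\cite{rubinstein1999}. Lemma~\ref{Lem:commit} uses a union bound over dual prices, as in online linear programming~\cite{agrawal2014}, with a negative drift of the kind used for offset processes~\cite{liang2015}. Hiding a random set behind concentration is a standard lower bound method; see, e.g.,~\cite{singer2015}.

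\section{Conclusion}
We have determined the minimax regret of task offloading with hidden multi-resource demands, and attained it with a decentralized polynomial-time scheme. The results are asymptotic. The polynomial horizon in Theorem~\ref{Thm:upper} is far too long for direct deployment, and we report no experiments. Two questions about the rate remain open: its exact dependence on $d$, and its dependence on $K$ for server-independent demands, where our bounds differ by a factor of at most $O(\sqrt K)$.

\appendix
\subsection{Proof of Theorem~\ref{Thm:upper}}\label{App:upper}
We first record some facts about the parameters. The hypotheses give $N\ge500\ln N$, so $N>4000$, and $K\le N$. Since $s=\sqrt{L/N}+KL/N$ and $K/s=\frac NL\cdot\frac u{1+u}$,
\begin{equation}\label{Eq:P1}
\frac1{\sqrt N}\le s\le2N^{-\delta/2},\qquad \frac Ks\le\rho,\qquad 1\le K\le2\rho .
\end{equation}
We have $\ln(1+sK)=\ln(1+u+u^2)\le2\ln(1+u)$. Also $s\le2\ln(1+s)$ because $s\le2$. Hence
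\begin{equation}\label{Eq:P2}
\frac NL\bigl(s+\ln(1+sK)\bigr)\le6\rho .
\end{equation}
Finally, $A\le18d$, $L\ge500d\ln N$ and $\ln(1+sN)\le2\ln N$ give
\begin{equation}\label{Eq:P3}
\eta\le1,\qquad \eta\ln(1+sN)\le1,\qquad \ln(1+sN)\le L/8 .
\end{equation}

Let $\hat\mu$ be the matrix of estimates, and let $\xi=\sum_{i,j}|\hat\mu_{ij}-\mu_{ij}|$. Each estimate has variance at most $1/(4N^2)$, so $\E\xi\le K/2\le\rho$. Clearly $\LP(\hat\mu)\ge\OPT-\xi$.

By Lemmas~\ref{Lem:solver} and~\ref{Lem:commit}, each of the $n_c$ rounds lowers $\E[\LP(v)]$ by at most
\[
54A\rho+1+3dKN^{\delta/4}\ln N=O(d\rho/\delta).
\]
Here we used $K\le s\rho\le2\rho N^{-\delta/2}$ and $\ln N\le(4/\delta)N^{\delta/4}$. A user never commits with probability $\gamma^{n_c}\le1/N$, and zeroing a row lowers $\LP(v)$ by at most $1$. So Line~\ref{Line:zero} costs at most $1$ in expectation.

After that line each row of $v$ has at most one positive entry, and a positive $v_{ij}$ equals $\hat\mu_{ij}$. Let $x$ be the output of the last call to SBid. By Lemma~\ref{Lem:solver} and $v\ge0$, the final sets satisfy $v_j\cdot B_j\ge v_j\cdot x_j$. The sets $\{i\in B_j:v_{ij}>0\}$ are disjoint, and they fit because the $B_j$ do. Their total mean reward is at least $v\cdot x-\xi$. Applying Lemma~\ref{Lem:solver} once more and using $n_c\le5/\delta$, the expected reward of an exploitation slot is at least $\OPT-O(d\rho/\delta^2)$.

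The first two phases last
\[
N^3K+(n_c+1)MK(T_1+1)+K=O(N^9\sqrt T/\delta)
\]
slots, each with regret at most $N$. Since $N^{10}\le\sqrt T$ and $\rho\ge1/2$, they contribute $O(\rho T/\delta)$. This proves the first bound. The second follows from $\ln(1+u)\le u$.\qed

\subsection{Proofs of Lemmas~\ref{Lem:round} and~\ref{Lem:sample}}\label{App:sample}
\subsubsection{Proof of Lemma~\ref{Lem:round}}
Let $U_1,\dots,U_N$ be independent and uniform on $\mathbb Z_N=\{0,\dots,N-1\}$. For a \emph{shift} $\theta\in\mathbb Z_N$ put
\[
X_i(\theta)=\mathbf 1\bigl[(U_i+\theta)\bmod N<Nz_i\bigr].
\]
For every $U$, the average of $X_i(\theta)$ over $\theta$ is exactly $z_i$. For every fixed map $\phi:\mathcal N\to\mathbb Z_N$, the vector $X^\phi=(X_i(\phi(i)))_i$ has law $\Ber(z)$.

We construct a family $\Phi$ of at most $N^{10D}$ maps, not depending on $U$, such that for every $U$ some $X^\phi$ with $\phi\in\Phi$ is balanced. The union bound then gives $1\le|\Phi|\Pr(S\text{ is balanced})$, which is the claim.

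Fix $U$. We maintain a partition of $\mathcal N$ into intervals, called blocks, and a probability distribution $\lambda_I$ on shifts for each block $I$. They represent the point
\[
x_i=\sum_\theta\lambda_I(\theta)X_i(\theta),\qquad i\in I .
\]
The invariants are
\begin{equation}\label{Eq:inv}
Vx=Vz,\qquad\sum_I\bigl(|\mathrm{supp}\,\lambda_I|-1\bigr)\le D .
\end{equation}
Start with a single block. The distributions with $Vx=Vz$ form a polytope that contains the uniform distribution. It is defined by nonnegativity and $D+1$ equations, so a vertex has at most $D+1$ nonzero entries. Choose a vertex.

Call a block \emph{open} if its support has at least two shifts. By~\eqref{Eq:inv} there are at most $D$ open blocks, and their supports have total size at most $2D$. In one round, split each open block that is not a singleton into two intervals, the first of which has half its length rounded up. Both inherit its distribution. Let $m$ be the number of blocks coming from open blocks, including the unsplit singletons.

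Treat the weights on the supports of these $m$ blocks as variables, of which there are at most $4D$, and keep the other blocks fixed. Impose nonnegativity, total weight one in each block, and $Vx=Vz$. The inherited weights are feasible. A vertex has at most $m+D$ nonzero variables, so moving to a vertex restores~\eqref{Eq:inv}.

After $\lceil\log_2N\rceil$ rounds every open block is a singleton. Let $\phi(i)$ be the least shift in the support of the block containing $i$. Then $X^\phi$ agrees with $x$ outside the at most $D$ open singletons, so it is balanced.

The map $\phi$ is determined by the initial support and by the set of variables that stay nonzero in each round. There are at most $N^{D+1}$ initial supports. Given the earlier choices, each round has at most $2^{4D}$ outcomes. Hence the family $\Phi$ of all maps that arise for some $U$ satisfies
\[
|\Phi|\le N^{D+1}(2N)^{4D}\le N^{10D}.
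\]
This completes the proof.\qed

\subsubsection{Proof of Lemma~\ref{Lem:sample}}
Put $D=d+2$ and $z'_i=\lfloor(Nz_i-1)^+\rfloor/N$. Then $z'\in P_j$, $z'_i\le1-1/N$ and $0\le z_i-z'_i\le2/N$. In particular $w\cdot z'\ge w\cdot z-2W$.

The function $\kl(\cdot\|p_i)$ is an affine function with slope at most $\ln N$ in absolute value, minus the binary entropy $h$. We have $|h(z_i)-h(z_i')|\le h(2/N)\le(4/N)\ln N$. Therefore
\begin{equation}\label{Eq:cont}
\KL(z'\|p)\le\KL(z\|p)+6\ln N .
\end{equation}

Let $\ell_i$ be the affine function on $[0,1]$ with
\[
\ell_i(0)=\ln\frac{1-z'_i}{1-p_i},\qquad\ell_i(1)=\ln\frac{z'_i}{p_i},
\]
except that $\ell_i(1)=0$ when $z'_i=0$. Then $|\ell_i|\le\ln N$ and $\sum_i\ell_i(z'_i)=\KL(z'\|p)$. On the support of $\Ber(z')$, the sum $\sum_i\ell_i(S_i)$ is the log-likelihood ratio of $\Ber(z')$ to $\Ber(p)$.

Apply Lemma~\ref{Lem:round} to $z'$. Take as the rows of $V$ the $d$ demand vectors of server $j$, the vector $w$, and the vector of slopes of the $\ell_i$. Let $S$ be balanced and in the support of $\Ber(z')$. Fix a witness $x$ for $S$, and let $J$ be the set of coordinates where they differ. Since $\sum_i\ell_i(x_i)=\sum_i\ell_i(z'_i)$,
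\[
\sum_i\ell_i(S_i)\le\KL(z'\|p)+2D\ln N .
\]
So these sets $S$ have total $\Ber(p)$-probability at least $N^{-12D}e^{-\KL(z'\|p)}$.

Map each such $S$ to $S'=S\setminus J$. Then $S'\le x$ coordinatewise and $x$ has the same load as $z'$, so $S'$ fits. Also
\[
w\cdot S'\ge w\cdot x-DW=w\cdot z'-DW\ge w\cdot z-(d+4)W .
\]
The $\Ber(p)$-probability of $S'$ is at least $N^{-D}$ times that of $S$. Each $S'$ has at most $(N+1)^D\le N^{2D}$ preimages. The event in the lemma thus has probability at least $N^{-15D}e^{-\KL(z'\|p)}$. Now use~\eqref{Eq:cont} and $6\le2D$.\qed

\subsection{Proof of Lemma~\ref{Lem:solver}}\label{App:solver}
\subsubsection{Feasibility}
By induction, $p_j=1/N+(1-2/N)y_j$ for some $y_j$ in the convex hull of $\mathcal L_j$, which lies in $P_j$. Hence $p_j-1/N\in P_j$ and $0\le x_j^{(n)}\le y_j$. Also $\sum_jx^{(n)}_{ij}\le1$ by the definition of $e_i$. Libraries only grow during a call, so these properties pass to the average $x$. Since $\sum_j(p_{ij}-x_{ij}^{(n)})\le e_i+K/N$, we have
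\begin{equation}\label{Eq:xp}
v\cdot x^{(n)}\ge v\cdot p-E-K,\qquad E=\sum_ie_i .
\end{equation}

\subsubsection{Average Progress}
By~\eqref{Eq:P3}, $|w_{ij}|\le3$ on the whole box $[1/N,1-1/N]^{N\times K}$. In a given iteration put
\[
g_j=w_j\cdot(b_j-p_j)=(1-2/N)\,w_j\cdot(B_j-y_j).
\]
We have $g_j\ge0$, because $B_j$ maximizes the total bid over $\mathcal L_j$.

The bid matrix $w$ is the gradient of
\[
\begin{aligned}
\Psi(p)={}&v\cdot p-\sum_i\int_0^{\sum_jp_{ij}}\min\{2,N(y-1)^+\}\,dy\\
&+\eta\sum_{i,j}\int_{1/2}^{p_{ij}}\ln\frac{1+s/y}{1+s/(1-y)}\,dy .
\end{aligned}
\]
So $\Psi$ varies by at most $3NK\le3N^2$ over the box. During one update each coordinate moves by at most $N^{-5}$. Along the way each bid changes by at most $(NK+2\eta N)N^{-5}\le3N^{-3}$. Thus $\Psi$ increases by at least $N^{-5}\sum_jg_j-3N^{-6}$. Summing over the $M=N^8$ iterations gives, for every run,
\begin{equation}\label{Eq:FW}
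\frac1M\sum_{n=1}^M\sum_jg_j^{(n)}\le\frac6N .
\end{equation}

\subsubsection{One Server}
Let $x^*$ be an optimal point of~\eqref{Eq:LP}. Fix an iteration and a server $j$, and condition on the history before its trials. Define
\[
H_j=\sum_i\bigl[x^*_{ij}(1-p_{ij})\alpha_{ij}+(1-x^*_{ij})p_{ij}\bar\alpha_{ij}\bigr],
\]
\[
\frac1\tau=1+\frac1s+\frac{8H_j}L,\qquad z=p_j+\tau(x^*_j-p_j).
\]
Since $H_j\le N\ln(1+sN)$, Eqs.~\eqref{Eq:P1} and~\eqref{Eq:P3} give $1/\tau\le3N$. Moreover
\[
(z-1/N)^+\le(1-\tau)(p_j-1/N)+\tau x_j^*\in P_j .
\]

Next we bound $\KL(z\|p_j)$. For scalars $a,p\in(0,1)$,
\[
\kl(a\|p)\le\kl(a\|p)+\kl(p\|a)=(a-p)\ln\frac{a(1-p)}{p(1-a)} .
\]
Using $\tau/(1-\tau)\le s$, we get
\[
\begin{aligned}
\kl\bigl((1-\tau)p_{ij}+\tau\,\|\,p_{ij}\bigr)&\le\tau(1-p_{ij})\alpha_{ij},\\
\kl\bigl((1-\tau)p_{ij}\,\|\,p_{ij}\bigr)&\le\tau p_{ij}\bar\alpha_{ij}.
\end{aligned}
\]
The coordinate $z_i$ is the mixture of these two first arguments with weights $x^*_{ij}$ and $1-x^*_{ij}$. By convexity, $\KL(z\|p_j)\le\tau H_j\le L/8$.

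Apply Lemma~\ref{Lem:sample} with $W=3$. With probability at least $N^{-51d}T^{-1/8}\ge T^{-1/4}$, a single trial fits and has total bid at least $w_j\cdot z-3(d+4)$. Let $\mathcal G$ be the event that such a trial occurs for every server in every iteration. Then
\[
\Pr(\mathcal G^c)\le MKe^{-T^{1/4}}\le1/N .
\]
We have $|w_j\cdot(b_j-B_j)|\le3$. So on $\mathcal G$,
\[
g_j\ge\tau\,w_j\cdot(x_j^*-p_j)-A .
\]
Divide by $\tau$, and use $g_j\ge0$ and $\eta=8A/L$:
\begin{equation}\label{Eq:server}
w_j\cdot(x^*_j-p_j)\le3Ng_j+A(1+1/s)+\eta H_j .
\end{equation}

\subsubsection{All Servers}
We now bound $w\cdot(x^*-p)$ from below, one term of~\eqref{Eq:bid} at a time. The value term gives $\LP(v)-v\cdot p$.

For the penalty term, $\sum_jx^*_{ij}\le1$ and $\pi_i=0$ unless $e_i>0$. Hence
\[
\sum_i\pi_i\sum_j(p_{ij}-x^*_{ij})\ge\sum_i\pi_ie_i\ge2E-1,
\]
where the last step uses $Ne_i^2\ge2e_i-1/N$.

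For the bonus term, write $x^*-p=x^*(1-p)-(1-x^*)p$ entrywise. Then
\[
\begin{aligned}
&\sum_{i,j}(\alpha_{ij}-\bar\alpha_{ij})(x^*_{ij}-p_{ij})\\
&\quad=\sum_jH_j-\sum_{i,j}\bigl[x^*_{ij}(1-p_{ij})\bar\alpha_{ij}+(1-x^*_{ij})p_{ij}\alpha_{ij}\bigr].
\end{aligned}
\]
Since $(1-p_{ij})\bar\alpha_{ij}\le s$, the first part of the bracket sums to at most $sN$. For the second part let $\sigma_i=\sum_jp_{ij}\le1+e_i$. The function $\sigma\mapsto\sigma\ln(1+sK/\sigma)$ is increasing, so Jensen's inequality gives
\[
\sum_jp_{ij}\alpha_{ij}\le\sigma_i\ln\Bigl(1+\frac{sK}{\sigma_i}\Bigr)\le(1+e_i)\ln(1+sK).
\]
Combining the three terms with~\eqref{Eq:P2} and $\eta\ln(1+sK)\le1$,
\[
w\cdot(x^*-p)\ge\LP(v)-v\cdot p+E-1+\eta\sum_jH_j-48A\rho .
\]

Compare this with the sum of~\eqref{Eq:server} over $j$. The terms $\eta\sum_jH_j$ cancel, and $K(1+1/s)\le3\rho$ by~\eqref{Eq:P1}. Together with~\eqref{Eq:xp}, on $\mathcal G$ we obtain
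\[
v\cdot x^{(n)}\ge\LP(v)-51A\rho-K-1-3N\sum_jg_j^{(n)} .
\]
Averaging over $n$ and using~\eqref{Eq:FW} gives $v\cdot x\ge\LP(v)-51A\rho-K-19$ on $\mathcal G$. Since $\LP(v)\le N$ and $v\cdot x\ge0$, the event $\mathcal G^c$ costs at most $1$ in expectation. Finally, $K+20\le42\rho\le3A\rho$.\qed

\subsection{Proof of Lemma~\ref{Lem:commit}}\label{App:commit}
For prices $\lambda=(\lambda_j)_j$ with $\lambda_j\in\mathbb R^d_{\ge0}$, let $q_{ij}(\lambda)=(v_{ij}-\lambda_j\cdot c_{ij})^+\in[0,1]$. For any matrix $q\in[0,1]^{N\times K}$ put
\[
m_i(q)=\max_jq_{ij},\qquad f_i(q)=\sum_jx_{ij}q_{ij}.
\]
Let $Z_i(q)$ equal $m_i(q)$ if user $i$ does not commit in this round, $q_{ij}$ if it commits and draws server $j$, and $0$ if it commits and draws no server. By linear programming duality,
\[
\LP(v')=\min_\lambda\Bigl[\sum_j\lambda_j\cdot C_j+\sum_iZ_i(q(\lambda))\Bigr].
\]
Since $x$ is feasible, every $\lambda$ satisfies
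\[
\sum_j\lambda_j\cdot C_j+\sum_if_i(q(\lambda))\ge v\cdot x .
\]

Let $\mathcal Q$ be the set of matrices obtained by rounding the entries of some $q(\lambda)$ down to multiples of $1/N$. Rounding does not increase $Z_i$, and it lowers $\sum_if_i$ by at most $1$. Therefore
\begin{equation}\label{Eq:dual}
\LP(v')\ge v\cdot x-1-\max_{q\in\mathcal Q}\sum_i\bigl(f_i(q)-Z_i(q)\bigr).
\end{equation}
Column $j$ of the rounded matrix is determined by which of the $N^2$ inequalities $v_{ij}-\lambda_j\cdot c_{ij}\ge k/N$ hold, where $i,k\in\{1,\dots,N\}$. A family of $n$ halfspaces in $\mathbb R^d$ has at most $(n+1)^d$ membership patterns. Hence $|\mathcal Q|\le(N^2+1)^{dK}\le N^{3dK}$. Note that $\mathcal Q$ does not depend on the users' random choices.

Fix $q\in\mathcal Q$. The variable $Y_i=m_i-Z_i$ lies in $[0,1]$ and has mean $(1-\gamma)(m_i-f_i)$. Since $(e^\gamma-1)(1-\gamma)\le\gamma$,
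\[
\E e^{\gamma Y_i}\le\exp\bigl((e^\gamma-1)\E Y_i\bigr)\le e^{\gamma(m_i-f_i)} .
\]
Equivalently, $\E e^{\gamma(f_i-Z_i)}\le1$. By Jensen's inequality and independence,
\[
\begin{aligned}
\E\max_{q\in\mathcal Q}\sum_i(f_i-Z_i)&\le\frac1\gamma\ln\sum_{q\in\mathcal Q}\prod_i\E e^{\gamma(f_i-Z_i)}\\
&\le\frac{3dK\ln N}\gamma .
\end{aligned}
\]
Substituting into~\eqref{Eq:dual} proves the lemma.\qed

\subsection{Proof of Theorem~\ref{Thm:lower}}\label{App:lower}
Take $G=K$ for the first claim and $G=1$ for the second. Put
\[
\begin{gathered}
u_G=\sqrt{KGL/N},\qquad\Delta=\frac{8L}{\ln(1+u_G)},\\
k=\Bigl\lfloor\frac N{8K}\Bigr\rfloor\ge\frac N{16K},\qquad\theta=\frac1{2G}.
\end{gathered}
\]
Since $u_G\le N\le T$, we have $\Delta\ge4$. Since $\ln(1+y)\ge y/(1+y)$ and $KL\le2^{-18}N$,
\begin{equation}\label{Eq:kD}
2\Delta\le16L+16\sqrt{NL/K}\le\frac N{16K}\le k .
\end{equation}

\subsubsection{The Instance}
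Give each user an independent uniform label in $\{1,\dots,2G\}$. Let $Z_j$ be the set of users with label $j$ if $G=K$, and with label $1$ if $G=1$. Set
\[
c_{ij}=1-\frac{\mathbf 1[i\in Z_j]-\theta}{2\Delta}>0,\qquad C_j=k+\frac12 .
\]
For $G=1$ the demands do not depend on the server. The load of a set $S$ at server $j$ is
\[
|S|-\frac{|S\cap Z_j|-\theta|S|}{2\Delta}.
\]

\subsubsection{Tests Reveal Nothing}
Fix $j$ and a set $S$ of size $k$ or $k+1$. The variance of $|S\cap Z_j|$ is at most $2k\theta\le N/(KG)=L/u_G^2=:\nu$. Bennett's inequality bounds the probability of a deviation of at least $\Delta$ in a given direction by $\exp(-\nu\varphi(\Delta/\nu))$, where
\[
\varphi(y)=(1+y)\ln(1+y)-y\ge\tfrac y2\ln(1+y).
\]
Since $\Delta/\nu=8u_G^2/\ln(1+u_G)\ge u_G$, this probability is at most $\exp(-\frac\Delta2\ln(1+u_G))=T^{-4}$.

Hence a fixed $k$-set fails to fit with probability at most $T^{-4}$, and a fixed $(k+1)$-set fits with probability at most $T^{-4}$. Any other set lies inside a fixed $k$-set or contains a fixed $(k+1)$-set. So every fixed test agrees with the rule ``$S$ fits if and only if $|S|\le k$'' except with probability $T^{-4}$.

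Fix the controller's random bits and run it against this rule. The resulting tests, at most $T^2$ in number, do not depend on the labels. With probability at least $1-T^{-2}$ all of them get the same answers in the true instance. The two runs then coincide, and the controller completes at most $Kk$ tasks in every slot.

\subsubsection{The Optimum Is Larger}
By the Chernoff bound, each of the labels $1,\dots,G$ is carried by at least $N/(4G)\ge2kK/G$ users, except with total probability $Ge^{-N/(16G)}\le T^{-3}$. In that case there are disjoint sets of $2k$ users, one inside each $Z_j$.

Users of $Z_j$ have demand at most $1-1/(4\Delta)$ at server $j$. So that server can run $k+\lfloor k/(4\Delta)+1/2\rfloor$ of them, a number that is at most $2k$. For $y\ge1/2$ we have $\lfloor y+1/2\rfloor\ge2y/3$. By~\eqref{Eq:kD} this applies to $y=k/(4\Delta)$, and so $\OPT\ge Kk+Kk/(6\Delta)$.

Both events hold with probability at least $1/2$. All rewards equal $1$, so the regret of a run is never negative. Averaging over the labels,
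\[
\E\,\mathcal R(T)\ge\frac{TKk}{12\Delta}\ge\frac{TN\ln(1+u_G)}{1536\,L},
\]
and some labeling attains this bound. For $G=K$ it equals $\rho T/1536$. For $G=1$ we have $u_1\le1$ and $\ln(1+u_1)\ge u_1/2$, which gives the second claim.\qed

\subsection{Proof of Theorem~\ref{Thm:horizon}}\label{App:horizon}
Let $m=\lfloor N^{3/4}\rfloor$, and let all rewards be $1$. Choose distinct users $i_1,\dots,i_d$ uniformly at random. Every resource has capacity $N$. User $i_\ell$ needs $1+m$ units of resource $\ell$, and all other demands are $1$. A set $S$ then fits if and only if $|S|\le N-m$ or $S$ contains none of the chosen users. In particular $\OPT\ge N-d$.

A fixed set with $|S|>N-m$ avoids all chosen users with probability at most $(m/N)^d\le1/(2T)$. As in Appendix~\ref{App:lower}, compare the true run with the run against the rule $|S|\le N-m$. The policy runs one batch per slot, so the two runs coincide with probability at least $1/2$. In that case at most $N-m$ tasks are completed per slot. The regret averaged over the instances is therefore at least $T(m-d)/2$, and some instance attains this bound.\qed

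\end{document}
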